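# A short proof of the regularity of the largest singular value at a maximum and of quadratic convergence of the Boyd–Balakrishnan algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Near a local maximum at which it is not locally constant, the largest singular value of a rational transfer matrix with no imaginary poles falls below its peak value by exactly $t^{2N}/\|K(t)\|$. Here $t$ is the frequency offset, and $K$ is a rational matrix that is finite and nonzero at $t=0$. This identity comes from one matrix inversion. From it we derive Boyd and Balakrishnan's local expansion and the quadratic convergence of their $\mathbf L_\infty$-norm algorithm, started above the gain at infinite frequency, with its exact asymptotic constant. A separate real-variable argument shows that the second derivative is Lipschitz near every local maximum. We use neither analytic perturbation theory nor Puiseux series, and we allow arbitrary multiplicities.

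**Keywords:** Transfer matrix; largest singular value; regularity; $\mathbf L_\infty$-norm; level-set algorithm; quadratic convergence.

## 1. Introduction

Let

$$\dot x=Ax+Bu,\qquad y=Cx+Du$$

be a finite-dimensional linear system with real coefficients, and suppose throughout that no eigenvalue of $A$ lies on the imaginary axis. Its transfer matrix is $H(s)=C(sI-A)^{-1}B+D$. With $\|\cdot\|$ denoting the spectral norm, that is, the largest singular value, we put

$$\sigma(\omega)=\|H(\mathrm j\omega)\|,\qquad \|H\|_\infty=\sup_{\omega\in\mathbf R}\sigma(\omega).$$

The function $\sigma$ can have corners. Boyd and Balakrishnan [1] proved that near a local maximum it nevertheless has a Lipschitz second derivative, and they gave an expansion there [1, Theorem 2.3]. From the expansion they deduced that a midpoint algorithm for $\|H\|_\infty$ converges quadratically, and they found the asymptotic constant [1, Theorem 5.1]. The algorithm was proposed independently in [3].

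The proof in [1] starts from Rellich's theorem that the eigenvalues of an analytic Hermitian family can be labelled analytically (see [8]). It selects the dominant branch on each side of the maximum, compares the two Taylor series, and inverts both branches by Puiseux series. The closest later treatment we know is that of Mitchell and Overton [9]. They also start from Rellich's theorem, and they describe their regularity proof as essentially that of [1]. Kangal and Mengi [7] prove quadratic convergence of a related minimization algorithm, assuming a simple eigenvalue at the optimum.

In this paper we obtain the expansion and the convergence theorem without following any eigenvalue branch. The drop of $\sigma$ from its peak is the smallest eigenvalue of a positive semidefinite rational matrix. We invert that matrix and factor out its pole. The expansion then follows from convexity of the norm, and the convergence constant from one substitution in a fixed-point equation. The Lipschitz property of $\sigma''$ needs one further lemma, which plays no part in the convergence proof. Besides calculus and elementary algebra, we use only Weyl's inequality, and only in that lemma.

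The Hermitian dilation (1) and the passage from a smallest eigenvalue to the norm of an inverse are standard devices. That semidefiniteness forces even orders is familiar from the theory of sign characteristics [4], and Wimmer [10] reads such sign information from the inverse matrix. The example in Section 2 and the halving argument in Section 4 are from [1]. We have not seen identity (2) applied to this problem, nor the proof of Lemma 2.3, in the literature.

## 2. Regularity of the largest singular value near a maximum

Define

$$X(\omega)=\begin{bmatrix}0&H(\mathrm j\omega)\\ H(-\mathrm j\omega)^{\mathrm T}&0\end{bmatrix}. \tag{1}$$

The entries of $X$ are rational functions of $\omega$ with no real poles. For real $\omega$ the matrix is Hermitian, and its nonzero eigenvalues are the nonzero singular values of $H(\mathrm j\omega)$ and their negatives. Its largest eigenvalue is therefore $\sigma(\omega)$.

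**Theorem 2.1.** *Let $\omega_M$ be a local maximizer of $\sigma$, and suppose that $\sigma$ is not constant on any neighborhood of $\omega_M$. There are an integer $N\ge1$ and a rational matrix $K$, with no pole at $0$ and with $K(0)\ne0$, such that for all small real $t$,*

$$\sigma(\omega_M)-\sigma(\omega_M+t)=\frac{t^{2N}}{\|K(t)\|}. \tag{2}$$

**Proof.** The left side of (2) is the smallest eigenvalue of

$$G(t)=\sigma(\omega_M)I-X(\omega_M+t),$$

so $G(t)$ is positive semidefinite for small $t$. If $\det G$ vanished identically, this eigenvalue would be zero for all small $t$, contrary to hypothesis. Hence $G^{-1}$ is a rational matrix, it is positive definite for small $t\neq0$, and for these $t$,

$$\sigma(\omega_M)-\sigma(\omega_M+t)=1/\|G(t)^{-1}\|.$$

Since $G(0)$ is singular, $G^{-1}$ has a pole at $0$. Let $\nu\ge1$ be the largest pole order among its entries. Then $K(t)=t^\nu G(t)^{-1}$ is finite and nonzero at $0$. If $\nu$ were odd, letting $t\to0$ from each side would make $K(0)$ both positive and negative semidefinite, hence zero. Thus $\nu=2N$, which gives (2). □

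The expansion of [1, Theorem 2.3] follows at once. In the notation below, the subscript $+$ applies for $t>0$ and the subscript $-$ for $t<0$.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, there are $a>0$ and $b_-\le b_+$ such that*

$$\sigma(\omega_M+t)=\sigma(\omega_M)-at^{2N}+b_\pm t^{2N+1}+o(|t|^{2N+1}). \tag{3}$$

**Proof.** The function $\|K(t)\|$ differs by $O(t^2)$ from $\|K(0)+tK'(0)\|$. The latter is convex in $t$, so it has one-sided derivatives $d_-\le d_+$ at $0$. With $a=1/\|K(0)\|$ and $b_\pm=a^2d_\pm$, we get

$$1/\|K(t)\|=a-b_\pm t+o(|t|). \tag{4}$$

Substitute this in (2). □

The nonconstancy hypothesis is implicit in [1], and it is plainly necessary for $a>0$. It holds automatically at the maximizers that arise in the algorithm.

Sections 3–5 use nothing further from this section. To pass from the expansion to a statement about derivatives, we show that the derivatives of the eigenvalues of $X$ are themselves eigenvalues of rational Hermitian matrices. We use Weyl's inequality [5, Section 4.3]: the $i$-th largest eigenvalues of two Hermitian matrices $Y$ and $Z$ differ by at most $\|Y-Z\|$.

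**Lemma 2.3.** *There is a finite set $E\subset\mathbf R$ such that $\sigma$ is infinitely differentiable on $\mathbf R\setminus E$, and each of its derivatives is bounded on bounded subsets of $\mathbf R\setminus E$.*

**Proof.** Regard $\det(zI-X(\omega))$ as a polynomial in $z$ over the field $\mathbf R(\omega)$, and let $P$ be the product of its distinct monic irreducible factors. Then $P$ and $\partial_zP$ are coprime, so

$$UP+W\,\partial_zP=1$$

for some $U,W\in\mathbf R(\omega)[z]$. Let $E$ consist of the real poles of the coefficients of $U$, $W$ and the irreducible factors.

Off $E$, the $i$-th largest eigenvalue $\lambda_i(\omega)$ of $X(\omega)$ is a continuous root of $P$, and $W\partial_zP=1$ at this root. By the implicit function theorem $\lambda_i$ is smooth there, and $\lambda_i'=-(W\partial_\omega P)(\omega,\lambda_i)$. The chain rule gives $\lambda_i^{(r)}=q_r(\omega,\lambda_i)$, where

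$$q_0=z,\qquad q_{r+1}=\partial_\omega q_r-W\,(\partial_\omega P)\,\partial_zq_r .$$

The $q_r$ lie in $\mathbf R(\omega)[z]$ and do not depend on $i$. So $X_r(\omega)=q_r(\omega,X(\omega))$ is a rational matrix which, off $E$, is Hermitian with eigenvalues $\lambda_i^{(r)}(\omega)$.

Fix $\omega\notin E$. By Weyl's inequality, $\lambda_i^{(r)}(\omega+h)$ is within $\|X_r(\omega+h)-X_r(\omega)\|$ of an eigenvalue of $X_r(\omega)$. For small $h$ the nearest such eigenvalue is $\lambda_i^{(r)}(\omega)$, by continuity. Dividing by $|h|$ and letting $h\to0$, we find

$$\|X_{r+1}(\omega)\|=\max_i|\lambda_i^{(r+1)}(\omega)|\le\|X_r'(\omega)\|.$$

Thus if $X_r$ has no real pole, neither has $X_{r+1}$. Since $X_0=X$, no $X_r$ has a real pole. The lemma follows from $|\sigma^{(r)}|\le\|X_r\|$. □

**Theorem 2.4.** *Near any local maximizer $\omega_M$, the function $\sigma$ has a Lipschitz second derivative.*

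**Proof.** We may assume that $\sigma$ is not constant near $\omega_M$. By Lemma 2.3, each derivative of $\sigma$ is Lipschitz on a small open interval on either side of $\omega_M$, and so has one-sided limits at $\omega_M$. Comparing Taylor's formula on each side with (3) shows that the left and right limits agree through order $2N$. Hence $\sigma$ is $2N$ times continuously differentiable near $\omega_M$, and all these derivatives are Lipschitz. Finally, $2N\ge2$. □

The example of [1] shows that a third derivative may fail to exist. Take

$$H(s)=\operatorname{diag}\big(H_0(s),H_0(1/s)\big),\qquad H_0(s)=\frac{\sqrt3\,s^2+\sqrt2\,s}{2s^2+2s+1}.$$

Then

$$1-\sigma(\omega)^2=\frac{(\omega^2-1)^2}{\max\{4\omega^4+1,\ \omega^4+4\}}.$$

At $\omega_M=1$ this gives (3) with $N=1$, $a=2/5$, $b_-=-2/25$ and $b_+=22/25$. Since $b_-\ne b_+$, there is no third derivative at $1$.

## 3. The algorithm for computing $\|H\|_\infty$

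We have $\sigma(\omega)\to\|D\|$ as $|\omega|\to\infty$, so the set $\{\sigma\ge\gamma\}$ is compact for every $\gamma>\|D\|$. For such $\gamma$, the rational function $\det(\gamma I-X(\omega))$ has a nonzero limit at infinity, and it vanishes wherever $\sigma(\omega)=\gamma$. The set $\{\sigma=\gamma\}$ is therefore finite. It follows that $\{\sigma>\gamma\}$ has finitely many components, each a bounded open interval. We call them the *intervals at level $\gamma$*.

The algorithm of [1] starts from any $\gamma(0)$ with

$$\|D\|<\gamma(0)\le\|H\|_\infty \tag{5}$$

and repeats the following step for $i=0,1,\ldots$:

> Find the intervals at level $\gamma(i)$.
> If there are none, stop.
> Otherwise let $\gamma(i+1)$ be the largest value of $\sigma$ at their midpoints.

In practice the intervals are found from the imaginary eigenvalues of a Hamiltonian matrix [1,2]. The analysis does not depend on how they are computed.

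The algorithm stops exactly when $\gamma(i)=\|H\|_\infty$. In Sections 4 and 5 we consider a run that does not stop, so that

$$\gamma(i)<\gamma(i+1)<\|H\|_\infty\quad\text{for all } i.$$

By (5) and the observations above, the set of global maximizers

$$\Omega_{\max}=\{\sigma=\|H\|_\infty\}=\{\omega_1,\ldots,\omega_\ell\}$$

is nonempty and finite. In particular, Theorem 2.1 applies at each of its points.

## 4. Proof of global convergence

Let $V(i)$ be the greatest length of an interval at level $\gamma(i)$.

**Theorem 4.1.** *If the algorithm starts as in (5) and does not stop, then $V(i+1)\le V(i)/2$ and $\gamma(i)\to\|H\|_\infty$.*

**Proof.** An interval at level $\gamma(i+1)$ lies inside an interval at level $\gamma(i)$. It misses the midpoint of that interval, where $\sigma\le\gamma(i+1)$. This proves the first claim.

At every level, one interval contains $\omega_1$. Its midpoint $\mu_i$ tends to $\omega_1$, because $V(i)\to0$. Hence $\gamma(i+1)\ge\sigma(\mu_i)\to\|H\|_\infty$. □

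## 5. Proof of quadratic convergence

Write $N_k$, $a_k$, $b_{\pm k}$ for the constants in (3) at $\omega_k\in\Omega_{\max}$. The following is [1, Theorem 5.1].

**Theorem 5.1.** *If the algorithm starts as in (5) and does not stop, then*

$$\lim_{i\to\infty}\frac{\|H\|_\infty-\gamma(i+1)}{(\|H\|_\infty-\gamma(i))^2}
=\min_{1\le k\le\ell}\frac1{a_k}\left(\frac{b_{+k}+b_{-k}}{4a_kN_k}\right)^{2N_k}. \tag{6}$$

**Proof.** Let $\gamma=\gamma(i)$ and $e=\|H\|_\infty-\gamma$. By Theorem 4.1, $e\to0$.

Fix a maximizer $\omega_k$ and omit the subscript from its constants. Put $g(t)=\|K(t)\|^{1/(2N)}$, which is positive and Lipschitz near $0$. Then (2) reads

$$\|H\|_\infty-\sigma(\omega_k+t)=\big(t/g(t)\big)^{2N}, \tag{7}$$

and (4) gives

$$g(t)=g_0+c_\pm t+o(|t|),\qquad g_0=a^{-1/(2N)},\quad c_\pm=\frac{g_0b_\pm}{2Na}. \tag{8}$$

Choose $\rho>0$ so that the intervals $[\omega_k-\rho,\omega_k+\rho]$ are disjoint, and so that for every $k$, on $|t|\le\rho$, identity (7) holds with $g$ positive and Lipschitz. By compactness, once $e$ is small we have $\sigma<\gamma$ outside the interiors of these intervals.

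Set $\delta=e^{1/(2N)}$. By (7), $\gamma-\sigma(\omega_k+t)$ has the same sign as $|t|-\delta g(t)$. The latter function is negative at $0$ and positive at $\pm\rho$. For small $\delta$ it is strictly monotone on each side of $0$, since $g$ is Lipschitz. So there is exactly one interval at level $\gamma$ near $\omega_k$, say $(\omega_k+t_-,\omega_k+t_+)$, and

$$t_\pm=\pm\delta g(t_\pm). \tag{9}$$

Equation (9) gives first $t_\pm=O(\delta)$, and then $t_\pm=\pm\delta g_0+O(\delta^2)$. Substituting this in the right side of (9) and using (8), we get

$$t_\pm=\pm\delta g_0+\delta^2g_0c_\pm+o(\delta^2). \tag{10}$$

The first-order terms cancel in the midpoint:

$$\tau=\frac{t_++t_-}{2}=\delta^2g_0\left(\frac{c_++c_-}{2}+o(1)\right).$$

Since $e^2=\delta^{4N}$ and $g(\tau)\to g_0$, identity (7) yields

$$\frac{\|H\|_\infty-\sigma(\omega_k+\tau)}{e^2}
=\left(\frac{\tau}{\delta^2g(\tau)}\right)^{2N}
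\longrightarrow\left(\frac{c_++c_-}{2}\right)^{2N}
=\frac1a\left(\frac{b_++b_-}{4aN}\right)^{2N}.$$

The new error $\|H\|_\infty-\gamma(i+1)$ is the smallest of the errors at the $\ell$ midpoints. Taking the minimum over $k$ gives (6). □

**Remark.** Quadratic convergence of the interval lengths, stated without proof in [1], also follows. By (10), the interval around $\omega_k$ has length asymptotic to $2(e/a_k)^{1/(2N_k)}$. So $V(i)$ is asymptotic to a positive multiple of $e^{1/(2\bar N)}$, where $\bar N=\max_kN_k$. By (6), $V(i+1)/V(i)^2$ has a finite limit.

## 6. Conclusion

Identity (2) explains why a multiple singular value does not slow the algorithm. Any corner at the maximizer is confined to the positive Lipschitz factor $1/\|K(t)\|$, which multiplies an even power of $t$. An interval of width of order $\delta$ is therefore centered on the maximizer to within $O(\delta^2)$, and the next error is $O(e^2)$. The analytic labelling of all singular values, which [1] takes from perturbation theory, is neither used nor reproved here. As in [1], the analysis assumes exact arithmetic.
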